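# Exact Selective Inference with Randomization from Two Gaussian Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panigrahi, Fry and Taylor constructed a closed-form pivot for inference after the randomized LASSO and proved that it is exactly uniform given selection. We give a simpler proof of their theorem, with the same pivot, the same conditioning and no additional hypotheses. Two inner products of the KKT equation express the relevant statistics through two independent Gaussian residuals. One covariance computation shows that these residuals are independent of the conditioning statistics. The pivot and all of its constants can then be read off. The proof uses no multivariate density, no Jacobian and no completion of squares.

## 1 Introduction

Lee et al. (2016) obtained exact inference after the LASSO by a short argument. A least squares coefficient is independent of the component of the response orthogonal to it. Once that component is held fixed, selection only confines the coefficient to an interval.

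Adding Gaussian noise to the LASSO objective leaves more information for inference, but it breaks this argument. One now conditions on outputs of the randomized algorithm, and these are in general correlated with both the coefficient and the noise. Panigrahi, Fry and Taylor (2024), henceforth PFT, nevertheless found an exact pivot for any positive definite noise covariance. Their proof derives the joint density of the data and the optimization variables and reduces it through a chain of conditional densities.

In this paper we restore the independence argument. In the notation of Section 3, we show that the coefficient $\widehat\beta$ and the scalar $Z$ constrained by selection satisfy

$$
\widehat\beta=\lambda_j\beta+\zeta+\sigma_j^2\eta,\qquad Z=\theta(\widehat\beta)+\xi .
$$

Here $\xi$ and $\eta$ are explicit Gaussian variables, independent of each other and of the conditioning statistics. The theorem of PFT follows at once.

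Section 2 fixes notation, reviews the earlier arguments and works through a small example. Section 3 states the theorem and two consequences of the proof, numbered as in the arXiv version of PFT. Section 4 treats other selection rules, and Section 5 is a short discussion. The Appendix contains all proofs.

## 2 Background

### 2.1 Some preliminaries

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and let

$$
\mathrm{TP}^{[l,u]}(m,t)=\Phi\Big(\frac{u-m}{t}\Big)-\Phi\Big(\frac{l-m}{t}\Big).
$$

Let $X\in\mathbb R^{n\times p}$ be fixed. Let $y\sim\mathcal N(\mu,\sigma^2I_n)$ and $w\sim\mathcal N(0,\Omega)$ be independent, with $\Omega$ positive definite. For $\lambda>0$ and $\epsilon\ge0$, the randomized LASSO is

$$
\underset{b\in\mathbb R^p}{\text{minimize}}\quad \tfrac12\|y-Xb\|_2^2+\tfrac\epsilon2\|b\|_2^2+\lambda\|b\|_1-w^\top b. \tag{1}
$$

Fix a nonempty set $\mathcal E$ of features, listed first, such that $X_{\mathcal E}$ has full column rank. Fix signs $\mathcal S\in\{-1,1\}^{|\mathcal E|}$. The *selection event* $H$ is the event that (1) has a solution with support $\mathcal E$ and signs $\mathcal S$. The solution exists and is unique if $\epsilon>0$ or if $X$ has full column rank.

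Fix also $j\le|\mathcal E|$, and put

$$
c=X_{\mathcal E}(X_{\mathcal E}^\top X_{\mathcal E})^{-1}e_j,\qquad
\beta=c^\top\mu,\qquad \widehat\beta=c^\top y,\qquad
s^2=\sigma^2\|c\|_2^2,\qquad
\widehat\Gamma=y-\frac{c}{\|c\|_2^2}\widehat\beta .
$$

The target $\beta$ is the parameter that PFT call $\beta_j^{\mathcal E}$. We follow their notation, but keep the index $j$ only where it prevents a clash.

The KKT equation of (1), at a point with active coefficients $O$ and $\ell_1$-subgradient $G=(\mathcal S,U)$, is

$$
w-Py=QO+RU+T, \tag{2}
$$

where

$$
P=-X^\top,\qquad
Q=\begin{bmatrix}X_{\mathcal E}^\top X_{\mathcal E}+\epsilon I\\ X_{\mathcal E^c}^\top X_{\mathcal E}\end{bmatrix},\qquad
R=\begin{bmatrix}0\\ \lambda I\end{bmatrix},\qquad
T=\begin{pmatrix}\lambda\mathcal S\\0\end{pmatrix}.
$$

The square matrix $[Q\ R]$ is block triangular with invertible diagonal blocks. We may therefore take (2) as the *definition* of $(O,U)$, whether or not $H$ occurs. Then $(y,w,O,U)$ is jointly Gaussian. Since the KKT conditions are necessary and sufficient for (1),

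$$
H=\{LO<M,\ \|U\|_\infty\le1\},\qquad L=-\operatorname{diag}(\mathcal S),\quad M=0. \tag{3}
$$

The Gaussian vector $(O,U)$ is nondegenerate, so $\mathbb P(H)>0$.

### 2.2 Existing work

Two earlier arguments are closest to ours.

**The independence argument.** Without randomization, Lee et al. (2016) use the independence of $\widehat\beta$ and $\widehat\Gamma$ to obtain a truncated normal law. Kivaranovic and Leeb (2020, Section 4) run the same argument when isotropic noise is added to the response. They arrive at a normal variable conditioned on a noisy copy of itself lying in an interval. In both settings the conditioning statistic is independent of $\widehat\beta$. This can fail for (1), because of $U$.

**The change-of-variables argument.** PFT use (2) as a change of variables, a technique developed by Tian Harris et al. (2016). One lemma gives the density of $(O,U)$ given $y$ and the law of $O$ given $(y,U)$. A second gives a conditional independence between two parts of $O$. They then factor the joint density into five terms and show that two of them cancel. Finally, they identify the product of the other three with a bivariate Gaussian density.

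This last identification produces the constants of the pivot, and it is stated without its calculation. Carrying it out means integrating $O$ out of the joint density and completing a square. Liu (2023, Proposition 2.1) also uses this change of variables, conditions on less, and obtains a pivot involving orthant integrals.

### 2.3 Warm-up

Take two features of unit norm with inner product $\rho$. Let $\Omega=\tau^2I_2$, $\mathcal E=\{1\}$ and $\mathcal S=1$. Equation (2) becomes

$$
(1+\epsilon)O=\widehat\beta+w_1-\lambda,\qquad
\lambda U=\rho(\widehat\beta-O)+X_2^\top\widehat\Gamma+w_2 .
$$

If $\rho=0$, the pair $(\widehat\beta,w_1)$ is independent of $(\widehat\Gamma,U)$, and selection affects it only through $\widehat\beta+w_1>\lambda$. The selective density of $\widehat\beta$ is therefore proportional to $\phi((x-\beta)/\sigma)\,\Phi((x-\lambda)/\tau)$.

If $\rho\ne0$, then $U$ involves $w_1$, and for $\epsilon>0$ it also involves $\widehat\beta$. Our proof replaces $(\widehat\beta,w_1)$ by a pair of linear combinations for which independence holds again.

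### 2.4 Connections with other work

The pivot and the choice of conditioning statistic are due to PFT. The reduction of a polyhedron to an interval, and the device of fixing the model and signs in advance, come from Lee et al. (2016). Weighting a normal density by a selection probability and then taking its distribution function is the construction of Tian and Taylor (2018). The resulting law is a marginal of a truncated bivariate normal, studied by Arnold et al. (1993) and used for data carving by Drysdale (2023). Wang, Panigrahi and He (2024) develop an asymptotic version of the PFT pivot for quantile regression.

Combining data and added noise so that covariances cancel is the idea behind the splitting methods of Rasines and Young (2023), Leiner et al. (2025) and Perry, Panigrahi and Witten (2026). What we add is the explicit pair $(\xi,\eta)$ and the proof it gives for general $\Omega$ and $\epsilon$. We are not aware of an earlier proof of the theorem along these lines.

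## 3 Exact selective inference with the LASSO

### 3.1 Conditioning event

Following PFT, set

$$
\Theta=(Q^\top\Omega^{-1}Q)^{-1},\quad
P^j=\frac{Pc}{\|c\|_2^2},\quad
r=Q^\top\Omega^{-1}P^j,\quad
\vartheta^2=r^\top\Theta r,\quad
Q^j=\frac{\Theta r}{\vartheta^2}.
$$

As in their paper, the definition of $Q^j$ presupposes $r\ne0$. Split $O$ into

$$
Z=r^\top O\qquad\text{and}\qquad A=O-Q^jZ .
$$

PFT condition on the event $\{G=\mathcal G,\ A=\mathcal A\}$, by which they mean $H\cap\{U=\mathcal U,\ A=\mathcal A\}$. Formally, this is conditioning on $(U,A)$ under $\mathbb P(\,\cdot\mid H)$.

**Proposition 3.1.** *Let*

$$
I_-=\max_{k:\,(LQ^j)_k<0}\frac{(M-LA)_k}{(LQ^j)_k},\qquad
I_+=\min_{k:\,(LQ^j)_k>0}\frac{(M-LA)_k}{(LQ^j)_k},
$$

*with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. Then $H=H_0\cap\{I_-<Z<I_+\}$ for an event $H_0\subseteq\{I_-<I_+\}$ determined by $(U,A)$.*

### 3.2 Pivot

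Let

$$
v=P\widehat\Gamma+RU+T,\qquad
\Lambda=-(P^j)^\top\Omega^{-1}v,\qquad
\Delta=-\Theta Q^\top\Omega^{-1}v .
$$

The quantities entering the pivot are

$$
\begin{gathered}
\sigma_j^2=\Big(\frac1{s^2}+(P^j)^\top\Omega^{-1}P^j-\vartheta^2\Big)^{-1},\qquad
\lambda_j=\frac{\sigma_j^2}{s^2},\\
\zeta=\sigma_j^2(\Lambda-r^\top\Delta),\qquad
\theta(x)=r^\top\Delta-\vartheta^2x .
\end{gathered} \tag{4}
$$

**Theorem 3.1** (Panigrahi, Fry and Taylor). *Given $H$ and $D=(\widehat\Gamma,U,A)$, the variable*

$$
\mathcal P(\beta)=
\frac{\displaystyle\int_{-\infty}^{\widehat\beta}\phi\Big(\frac{x-\lambda_j\beta-\zeta}{\sigma_j}\Big)\,\mathrm{TP}^{[I_-,I_+]}(\theta(x),\vartheta)\,dx}
{\displaystyle\int_{-\infty}^{\infty}\phi\Big(\frac{x-\lambda_j\beta-\zeta}{\sigma_j}\Big)\,\mathrm{TP}^{[I_-,I_+]}(\theta(x),\vartheta)\,dx}
$$

*has the $\mathrm{Unif}(0,1)$ law. The same holds given only $H$ and $(U,A)$, and given $H$ alone.*

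The proof works with the inner product $\langle u,u'\rangle=u^\top\Omega^{-1}u'$. It splits $P^j=a+a_\perp$ into its projection onto the column space of $Q$ and the orthogonal remainder. The two residuals are

$$
\xi=\langle a,w\rangle,\qquad
\eta=\frac{\widehat\beta-\beta}{s^2}+\langle a_\perp,w\rangle . \tag{5}
$$

**Remark 1.** The residuals have a geometric origin. With $D$ held fixed, $(y,w)$ moves in a plane with directions $(0,a)$ and $(c/\|c\|_2^2,\,a_\perp)$. These directions are orthogonal for the inverse covariance matrix of $(y,w)$. Pairing them with $(y-\mu,w)$ in that inner product gives $\xi$ and $\eta$.

### 3.3 Pivot for data carving

The constants simplify whenever $a_\perp=0$. PFT record this simplification for the covariance $\tau^2X^\top X$, which mimics data carving. Without the ridge term it holds for every covariance.

**Corollary 1.** *If $\epsilon=0$, then $\sigma_j=s$, $\lambda_j=1$ and $\zeta=0$. If moreover $\Omega=\tau^2X^\top X$, then*

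$$
\vartheta^2=\frac1{\tau^2\|c\|_2^2},\qquad
\theta(x)=\vartheta^2\big(\lambda e_j^\top(X_{\mathcal E}^\top X_{\mathcal E})^{-1}\mathcal S-x\big).
$$

### 3.4 Choice of conditioning

PFT justify their choice of $A$ by showing that, before truncation, conditioning on it does not reduce the variance of $\widehat\beta$. This also follows from the residual $\eta$.

**Proposition 3.2.** *Without conditioning on $H$, and for every fixed matrix $B$ with $|\mathcal E|$ columns,*

$$
\operatorname{Var}(\widehat\beta\mid\widehat\Gamma,U,A)
=\operatorname{Var}(\widehat\beta\mid\widehat\Gamma,U)
=\sigma_j^2
\ \ge\ \operatorname{Var}(\widehat\beta\mid\widehat\Gamma,U,BO).
$$

## 4 More examples

### 4.1 General setup

The proofs of Proposition 3.1 and Theorem 3.1 never use the entries of $P,Q,R,T,L,M$ or $c$. They apply whenever (2) holds with $[Q\ R]$ invertible and

$$
H=\{LO<M,\ U\in\mathcal B\}
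$$

has positive probability, where $\mathcal B$ is a Borel set. The contrast $c$ may be any nonzero vector with $r\ne0$. For instance, $c=X(X^\top X)^{-1}e_j$ targets a coefficient of the full model.

### 4.2 The LASSO with fewer conditioning variables

To avoid conditioning on the whole inactive subgradient, let $(O,U)$ play the role of $O$ and $[Q\ R]$ the role of $Q$. Up to a null set, (3) is a system of strict linear inequalities in this enlarged vector. The new $Q$ is invertible, so $a_\perp=0$. Hence $\sigma_j=s$, $\lambda_j=1$ and $\zeta=0$ for every $\epsilon$.

### 4.3 Randomized screening

Suppose that feature $k$ is kept when $|X_k^\top y+w_k|>\lambda$. Take $[Q\ R]=I_p$, with $P$, $T$, $L$ and $M$ as before. The event of keeping exactly $\mathcal E$, with signs $\mathcal S$, is $\{LO<M,\ \|U\|_\infty\le\lambda\}$, so the theorem applies.

## 5 Discussion

The PFT pivot rests on the same two facts as the polyhedral pivot. Uncorrelated jointly Gaussian vectors are independent, and a continuous distribution function evaluated at its own variable is uniform. Randomization only raises the number of free Gaussian coordinates from one to two.

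The proof also explains the constants. The component $a$ of $P^j$ governs the smoothing of the truncation, through $\vartheta$ and $\theta$. The component $a_\perp$ measures what $U$ reveals about $\widehat\beta$, and it accounts for the departure of $(\sigma_j,\lambda_j,\zeta)$ from $(s,1,0)$. Like the original, the argument requires Gaussian data, Gaussian randomization and a known $\sigma^2$.

## Appendix: Proofs of technical results

**Proof of Proposition 3.1.** Substitute $O=A+Q^jZ$ in (3). Row $k$ becomes $(LQ^j)_kZ<(M-LA)_k$. The rows with $(LQ^j)_k\ne0$ together say that $I_-<Z<I_+$. Let $H_0$ be the event that the remaining rows hold, that $\|U\|_\infty\le1$, and that $I_-<I_+$. ∎

**Proof of Theorem 3.1.** Put $a=Q\Theta r$ and $a_\perp=P^j-a$. The definitions of $\Theta$ and $r$ give $Q^\top\Omega^{-1}a=r$ and $Q^\top\Omega^{-1}a_\perp=0$. Hence $\langle a,a\rangle=\vartheta^2$ and $\langle a,a_\perp\rangle=0$, and (4) reads

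$$
\sigma_j^{-2}=s^{-2}+\langle a_\perp,a_\perp\rangle,\qquad
\zeta=-\sigma_j^2\langle a_\perp,v\rangle,\qquad
\theta(x)=-\langle a,v\rangle-\vartheta^2x. \tag{6}
$$

For any fixed $u$ we have $\operatorname{Cov}(w,\langle u,w\rangle)=u$. Since $y$ and $w$ are independent, the variables in (5) are therefore independent, with $\xi\sim\mathcal N(0,\vartheta^2)$ and $\eta\sim\mathcal N(0,\sigma_j^{-2})$.

*Step 1: two identities.* Equation (2) says that $w=(a+a_\perp)\widehat\beta+QO+v$. Its inner products with $a_\perp$ and with $a$ are

$$
\langle a_\perp,w\rangle=\langle a_\perp,a_\perp\rangle\widehat\beta+\langle a_\perp,v\rangle,
\qquad
\xi=\vartheta^2\widehat\beta+Z+\langle a,v\rangle .
$$

Add $(\widehat\beta-\beta)/s^2$ to the first equation and multiply it by $\sigma_j^2$. By (6), the two equations become

$$
\widehat\beta=\lambda_j\beta+\zeta+\sigma_j^2\eta,\qquad Z=\theta(\widehat\beta)+\xi. \tag{7}
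$$

*Step 2: $(\xi,\eta)$ is independent of $D$.* From (5),

$$
\begin{aligned}
\operatorname{Cov}(y,\xi)&=0, &\qquad \operatorname{Cov}(w-Py,\xi)&=a,\\
\operatorname{Cov}(y,\eta)&=c/\|c\|_2^2, &\qquad \operatorname{Cov}(w-Py,\eta)&=a_\perp-P^j=-a .
\end{aligned}
$$

Now $\widehat\Gamma$ is the image of $y$ under a linear map that sends $c$ to $0$. Likewise, $(U,A)$ is the image of $w-Py-T$ under a linear map that sends $a$ to $0$, because $[Q\ R]^{-1}a=(\Theta r,0)$ and $(I-Q^jr^\top)\Theta r=0$. So $D$ is uncorrelated with $(\xi,\eta)$, and joint Gaussianity gives independence.

*Step 3: the pivot.* Conditioning on $D$ fixes $\zeta$, $\theta(\cdot)$, $I_\pm$ and whether $H_0$ occurs. By Step 2 it leaves the law of $(\xi,\eta)$ unchanged. Thus, given $D$, (7) shows that $\widehat\beta\sim\mathcal N(\lambda_j\beta+\zeta,\sigma_j^2)$, and that $Z\sim\mathcal N(\theta(x),\vartheta^2)$ given also $\widehat\beta=x$. By Proposition 3.1, on $H_0$,

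$$
\mathbb P(\widehat\beta\le t,\ H\mid D)
=\int_{-\infty}^t\frac1{\sigma_j}\phi\Big(\frac{x-\lambda_j\beta-\zeta}{\sigma_j}\Big)\,
\mathrm{TP}^{[I_-,I_+]}(\theta(x),\vartheta)\,dx .
$$

The value at $t=\infty$ is positive, since $I_-<I_+$. Dividing by it gives the distribution function of $\widehat\beta$ given $H$ and $D$. This function is continuous and its value at $\widehat\beta$ is $\mathcal P(\beta)$, so $\mathcal P(\beta)$ is uniform given $H$ and $D$. Averaging over $\widehat\Gamma$, or over all of $D$, gives the other two assertions. ∎

**Proof of Corollary 1.** If $\epsilon=0$, then $Q=X^\top X_{\mathcal E}$, and

$$
P^j=-Q(X_{\mathcal E}^\top X_{\mathcal E})^{-1}e_j/\|c\|_2^2
$$

lies in the column space of $Q$. So $a=P^j$ and $a_\perp=0$, and (6) gives the first claim.

If also $\Omega=\tau^2X^\top X$, then $Q^\top\Omega^{-1}u=u_{\mathcal E}/\tau^2$ for every $u\in\mathbb R^p$. Therefore

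$$
\langle a,u\rangle=-\frac{e_j^\top(X_{\mathcal E}^\top X_{\mathcal E})^{-1}u_{\mathcal E}}{\tau^2\|c\|_2^2}.
$$

Taking $u=a$, with $a_{\mathcal E}=-e_j/\|c\|_2^2$ and $e_j^\top(X_{\mathcal E}^\top X_{\mathcal E})^{-1}e_j=\|c\|_2^2$, gives $\vartheta^2$. Taking $u=v$, with $v_{\mathcal E}=\lambda\mathcal S-X_{\mathcal E}^\top\widehat\Gamma$ and $c^\top\widehat\Gamma=0$, gives $\theta(x)$ by (6). ∎

**Proof of Proposition 3.2.** In (7), $\zeta$ is a function of $(\widehat\Gamma,U)$, while $\sigma_j^2\eta$ has variance $\sigma_j^2$ and is independent of $(\widehat\Gamma,U,A)$. This gives both equalities. The inequality follows from the law of total variance, because conditional variances in a jointly Gaussian family are nonrandom. ∎
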